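# TREATING THE NODES IN ARBITRARY ORDER IN ASYMMETRIC NETWORK EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Node relaxation solves separable, strictly convex flow problems whatever the order of the nodes. We ask how much asymmetric interaction between arcs it can withstand. Consider a network with $n$ nodes and $m$ arcs that has an equilibrium. Let the separable costs have slopes at least 1, and let $\theta$ be the Lipschitz constant of the interaction from $\ell_\infty$ to $\ell_1$.

If every node is treated between consecutive evaluations of the interaction, the worst-case tolerance has exact order $1/m$. The flows converge when $\theta\le 1/(8m)$, while a skew-symmetric coupling of two arcs with $\theta=420/(m-2)$ can make them cycle. The example uses capacities, costs with jumps, and ties among the prices that balance a node. If evaluations occur at arbitrary times, $\theta\le 1/(20000\,nm)$ is sufficient. Finally, an averaged form of Khobotov's algorithm, with nodes treated in arbitrary order, converges for every solvable monotone Lipschitz network problem.

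**Key words:** network equilibrium, variational inequalities, relaxation methods.

## RÉSUMÉ

Nous étudions la relaxation des nœuds dans un ordre arbitraire en présence d'interactions asymétriques, mesurées de $\ell_\infty$ dans $\ell_1$. Les coûts séparables sont de pente au moins 1 ; capacités, sauts de coût et choix libre parmi les prix équilibrants sont admis. Si chaque nœud est traité entre deux évaluations, l'interaction tolérable est, au pire, d'ordre exactement $1/m$. Sans cette restriction, une borne d'ordre $1/(nm)$ suffit. Nous donnons aussi une variante de l'algorithme de Khobotov pour les problèmes monotones lipschitziens ayant une solution.

**Mots clés :** équilibre de réseau, inéquations variationnelles, méthodes de relaxation.

## 1. Node relaxation.

Consider a directed network with $n$ nodes and $m$ arcs, without loops or isolated nodes. Let $d_i$ be the degree of node $i$, $b$ the supply vector, and $B$ the incidence matrix, so that $(B^t\lambda)_{ij}=\lambda_i-\lambda_j$. The equilibrium problem is the variational inequality $VIP(\Phi,F)$ over $\Phi=\{Bx=b,\ x\ge0\}$.

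For separable, strictly convex problems, Bertsekas, Hosein and Tseng [2] showed that the prices $\lambda_i$ may be adjusted one at a time, in any order. Marcotte [7] gave a price and flow adjustment method for all monotone costs. He observed that it loses this freedom of order, and that asymmetric problems have no evident dual function. We ask what lies between these two results: *how much asymmetry is compatible with an arbitrary order of the nodes?*

Write $F_a(x)=f_a(x_a)+E_a(x)$. We assume that the $f_a$ are strongly increasing, and scale the costs so that their slopes are at least 1. The flow $\varphi_a(\tau)$ that equilibrates the cost $f_a$ with a price difference $\tau$ is then nondecreasing and 1-Lipschitz in $\tau$. We admit *any* nondecreasing 1-Lipschitz functions $\varphi_a:R\to R_+$. As in [2], this allows capacities and jumps in $f_a$.

The interaction $E:R^m_+\to R^m$ is assumed to satisfy

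$$\|E(x)-E(y)\|_1\le\theta\,\|x-y\|_\infty .$$

We also assume that there is an equilibrium, that is, a pair $(x^*,\lambda^*)$ with

$$x^*=\varphi(\tau^*),\qquad \tau^*=B^t\lambda^*-E(x^*),\qquad Bx^*=b .$$

A *state* consists of prices $\lambda$ and tolls $w$. The tolls store the latest value of the interaction. The flow $x$ and divergence $\delta$ of a state are given by

$$\tau=B^t\lambda-w,\qquad x=\varphi(\tau),\qquad \delta=Bx-b .$$

The divergences sum to zero. Each $\delta_i$ is nondecreasing in $\lambda_i$ and nonincreasing in the other prices.

**Relaxation algorithm.** From any initial state, perform steps of the following two kinds.

1. *Node step at $i$:* replace $\lambda_i$ by any value for which $\delta_i=0$.
2. *Evaluation:* replace $w$ by $E(x)$.

Every node is treated infinitely often, and there are infinitely many evaluations. □

A node step is always possible. Indeed, comparison with $\tau^*$ gives $\delta_i\ge0$ for large $\lambda_i$ and $\delta_i\le0$ for large $-\lambda_i$. Allowing every balancing price follows the point-to-set relaxation mapping of [1].

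A *round* is a finite sequence of node steps in which every node occurs. Its order, repetitions and length are unrestricted.

## 2. Convergence.

Define

$$D(\lambda,w)=\sum_a\int_{\tau_a^*}^{\tau_a}(\varphi_a(s)-x_a^*)\,ds\ \ge0 .$$

As a function of $\tau$, this is convex with 1-Lipschitz gradient $x-x^*$. Any two states therefore satisfy

$$\tfrac12\|x'-x\|_2^2\le D'-D-\langle x-x^*,\tau'-\tau\rangle\le\tfrac12\|\tau'-\tau\|_2^2. \tag{1}$$

Consider a node step at $i$ from an unprimed to a primed state. All the flow changes move $\delta_i$ in the same direction, so $\|x'-x\|_1=|\delta_i|$. Moreover, $\langle x'-x^*,\tau-\tau'\rangle=\langle\delta',\lambda-\lambda'\rangle=0$. Exchanging the states in (1) gives

$$D-D'\ge \frac{\delta_i^2}{2d_i}. \tag{2}$$

For an evaluation, (1) gives

$$D'-D\le-\langle x-x^*,w'-w\rangle+\tfrac12\|w'-w\|_1^2. \tag{3}$$

**Lemma 1.** *Any two states satisfy*

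$$\|x-x'\|_\infty\le\tfrac12\|\delta-\delta'\|_1+2\|w-w'\|_1 .$$

**Proof.** Suppose first that $w=w'$, and put $u=\lambda-\lambda'$. If the flows differ on an arc $a=(i,j)$, then $u_i\ne u_j$. Thus $a$ crosses the cut defined by $W=\{k:u_k\ge\max(u_i,u_j)\}$. We have $x\ge x'$ on arcs leaving $W$ and $x\le x'$ on arcs entering it. Hence

$$|x_a-x_a'|\le\sum_{k\in W}(\delta_k-\delta_k')\le\tfrac12\|\delta-\delta'\|_1 .$$

In general, replacing $w'$ by $w$ changes $x'$ by at most $\|w-w'\|_1$ in the $\ell_1$ norm, and $\delta'$ by at most twice that amount. □

**Lemma 2.** *If a round decreases $D$ by $\Gamma$, its final divergence satisfies $\|\delta\|_1^2\le4m\Gamma$.*

**Proof.** Let $\sigma_i$ be the value of $|\delta_i|$ just before the first step at $i$. Follow the sum of $|\delta_j|$ over the nodes treated so far. A step at $i$ cancels $\delta_i$ and changes the other divergences by a total of $|\delta_i|$. The sum therefore grows by at most $\sigma_i$ at the first step at $i$, and does not grow at later steps at $i$. By (2),

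$$\|\delta\|_1^2\le\Big(\sum_i\sigma_i\Big)^2\le\Big(\sum_id_i\Big)\Big(\sum_i\frac{\sigma_i^2}{d_i}\Big)\le 2m\cdot2\Gamma. \qquad\square$$

**Theorem 1.** *Suppose that $\theta\le1/(8m)$ and that consecutive evaluations are separated by a round. Let $x^k$ be the flow just before the $k$th evaluation. Then $\sum_k\|x^k-x^*\|_\infty^2<\infty$.*

**Proof.** Put $e_k=\|x^k-x^*\|_\infty$. For $k\ge2$, let $\Gamma_k$ be the decrease of $D$ in the round that produces $x^k$. That round uses the tolls $E(x^{k-1})$, so Lemmas 1 and 2 give $e_k\le\sqrt{m\Gamma_k}+2\theta e_{k-1}$. Thus

$$e_k^2\le2m\Gamma_k+8\theta^2e_{k-1}^2 .$$

By (3), the $k$th evaluation raises $D$ by at most

$$\theta e_k(e_k+e_{k-1})+\tfrac12\theta^2(e_k+e_{k-1})^2 .$$

Let $D_1$ be the value after the first evaluation, and put $U=\sum_{k=1}^Te_k^2$. Since $D\ge0$, we have $\sum_{k=2}^T\Gamma_k\le D_1+2\theta(1+\theta)U$. Consequently

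$$U\le e_1^2+2mD_1+\big(4m\theta(1+\theta)+8\theta^2\big)U .$$

The last coefficient is at most $11/16$, so $U$ is bounded independently of $T$. □

Without rounds, part of the network may pass through any number of evaluations while the other nodes wait. Lemma 2 then no longer applies. A tolerance depending only on the size of the network still exists, as is proved in the appendix.

**Theorem 2.** *If $\theta\le1/(20000\,nm)$, the flows of the relaxation algorithm converge to $x^*$, however the node steps and evaluations are interleaved.*

**Remark.** If each separable subproblem is solved exactly, Lemma 1 gives convergence for $\theta<1/2$ on every network. One might therefore suspect that the factor $m$ in Theorem 1 comes from the proof. The next section shows that it is necessary.

## 3. A network on which the flows cycle.

**Theorem 3.** *For every $N\ge1$ there is a problem as in section 1, with $m=10N+2$ arcs, in which $E$ is linear, skew-symmetric and couples only two arcs, with $\theta=42/N$. Its equilibrium flow on these arcs is $(0,0)$. For a suitable initial state and sequence of rounds, their flows just before the evaluations cycle forever through*

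$$(0,N),\quad(N,N),\quad(N,0),\quad(0,0).$$

Other values of $m$ are reached by adding idle arcs. Theorems 1 and 3 thus determine the tolerance up to an absolute factor.

**Proof.** *The network.* Put $\rho(t)=\min\{1,\max\{0,t\}\}$. The network consists of two copies of one component. We denote a node and its price by the same letter.

A component has two nodes $g,z$, joined by a *gate* arc with flow

$$x_{gz}=\sum_{j=1}^N\rho(\tau-2j),\qquad\tau=g-z-w,$$

where $w$ is the toll on the gate. This flow equals $0$ for $\tau\le2$, equals $j$ on $[2j+1,2j+2]$ for $0<j<N$, and equals $N$ for $\tau\ge2N+1$. We call these intervals *flats*.

The component also has $N$ *cells*. Cell $k$ has four nodes $h,p,u,v$ and five arcs without tolls. With $s=3k$, their flows are

$$x_{hp}=\rho(h-p+s),\quad x_{hu}=\rho(h-u),\quad x_{up}=\rho(u-p),$$
$$x_{ug}=\rho(u-g),\quad x_{zv}=\rho(z-v).$$

Each $h$ supplies one unit and each $p$ demands one unit. If $X_1,X_2$ are the gate flows of the two copies, the interactions on the gates are

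$$E_1=\frac{21}{N}X_2,\qquad E_2=-\frac{21}{N}X_1 .$$

Zero prices give an equilibrium, in which only the arcs $(h,p)$ carry flow.

*Two configurations of a cell.* The number $\Lambda$ will be a fixed upper bound on $z$.

- A cell is *waiting at $(P,Q)$* if $(h,p,u,v)=(Q,P,Q,\Lambda)$ and $P\ge Q+s$. Its five flows vanish as long as $g\ge Q$.
- It is *finished at $(P,R)$* if $(h,p,u,v)=(P,P+s-1,P-1,R)$. As long as $g\le P-2$ and $z\ge R+1$, we have $x_{up}=0$ and its other four flows equal 1.

*Slides.* Suppose that $\delta_g=\delta_z=0$, and take a target position of $(g,z)$ for which $\tau$ lies on the current flat. Every flat has length at least 1. We can therefore reach the target by finitely many changes of $g$ alone or $z$ alone, keeping $\tau$ on the flat and $(g,z)$ in the rectangle spanned by the two positions. If the other flows at $g$ and $z$ are constant on this rectangle, all these changes are node steps. We call such a sequence a *slide*.

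*Passes.* Suppose that cells $1,\dots,k-1$ are finished, the others are waiting, and the gate carries $k-1$. Let cell $k$ wait at $(P,Q)$, where

$$P-Q-s\ge7. \tag{4}$$

The forward pass below, made with toll $w$, leaves this cell finished at $(P,R)$. A later backward pass, made with toll $w'\le w$, leaves it waiting at $(P-2,Q')$. Here

$$R=Q+k+1-w,\qquad Q'=Q+5-(w-w').$$

| | Forward pass | Flow changed | Backward pass | Flow changed |
|---|---|---|---|---|
| 1 | slide to $g=P,\ \tau=2k$ | none | slide to $g=Q'+s-2,\ \tau=2k+1$ | none |
| 2 | $u:=P$ | none | $v:=\Lambda$ | $x_{zv}=0$ |
| 3 | $p:=Q+s$ | $x_{up}=1$ | $z:=R+3$ | $x_{gz}=k-1$ |
| 4 | $h:=P$ | $x_{hp}=1$ | $u:=Q'+s-1$ | none |
| 5 | $u:=Q+s+1$ | $x_{hu}=1$ | $g:=Q'+s-1$ | $x_{ug}=0$ |
| 6 | $p:=P+s-1$ | $x_{up}=0$ | $p:=Q'+s-1$ | none |
| 7 | slide to $g=Q+s+1,\ \tau=2k$ | none | slide to $g=P,\ \tau=2k$ | none |
| 8 | $u:=P-1$ | $x_{ug}=1$ | $u:=P-1$ | $x_{up}=1$ |
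| 9 | $g:=Q+s+3$ | $x_{gz}=k$ | $h:=Q'$ | $x_{hu}=0$ |
| 10 | $v:=R$ | none | $p:=P-2$ | $x_{hp}=0$ |
| 11 | $z:=R+1$ | $x_{zv}=1$ | $u:=Q'$ | $x_{up}=0$ |

Table 1. The two passes through cell $k$.

Note that $z=R$ after forward line 7, and $z=R+1$ after backward line 1. Substitution, using (4), shows that each assignment changes only the indicated flow and leaves the treated node balanced, provided the other cells keep their flows.

*Runs.* Let cell $k$ wait at $(P_k,Q)$, where $P_k=P_0-2k$. A *forward run* makes the forward passes for $k=1,\dots,N$. A *backward run* makes the backward passes for $k=N,\dots,1$. Either run treats every node of the component.

The other cells do keep their flows. During a pass through cell $k$, each finished cell $j<k$ satisfies

$$g\le P_k\le P_j-2,\qquad z\ge R_k\ge R_j+1,$$

where $R_k$ is the value of $R$ for cell $k$. For the waiting cells, we have $g\ge Q$ during a forward run and $g\ge Q'$ during a backward run.

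A forward run and the following backward run are thus valid whenever $P_0-Q\ge5N+7$ at the start. Together they change $(P_0,Q)$ by

$$(-2,5)\ \text{ if } w'=w,\qquad(-2,-16)\ \text{ if } w'=w-21. \tag{5}$$

*The schedule.* Start both copies with all cells waiting, $P_0=5N+21$ and $Q=g=z=w=0$. Repeat the following rounds, with an evaluation after each.

| Round | Tolls | Runs of copy 1 | Runs of copy 2 | Final $(X_1,X_2)$ |
|---|---|---|---|---|
| 1 | $(0,0)$ | forward, backward | forward | $(0,N)$ |
| 2 | $(21,0)$ | forward | backward, forward | $(N,N)$ |
| 3 | $(21,-21)$ | backward, forward | backward | $(N,0)$ |
| 4 | $(0,-21)$ | backward | forward, backward | $(0,0)$ |

Table 2. One period.

A toll rises only when its gate carries $0$, and falls only when its gate carries $N$. The evaluations therefore change no flow.

In one period each copy makes three forward-backward pairs. Two have $w'=w$ and one has $w'=w-21$. By (5), both $P_0$ and $Q$ fall by 6 over the period, and $P_0-Q\ge5N+7$ at the start of every pair. Since $P_0$ never increases, we may take $\Lambda=5N+42$. The schedule can be repeated forever. □

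**Remark 1.** The failure does not depend on outdated tolls. Omit the double runs from table 2, and evaluate $E$ after every node step. The running copy has a constant toll, while the toll of the resting copy moves in the direction that changes no flow. Every pair now has $w'=w-21$, so (4) persists and the gate flows follow the same square.

**Remark 2.** In terms of costs, the cell arcs are affine with capacity 1. The gate has capacity $N$ and cost $x+\lceil x\rceil+1$. The schedule uses the choice among balancing prices, also at nodes that are already balanced. We do not claim that $1/m$ is sharp for continuous uncapacitated costs, or for a rule that always takes the nearest balancing price.

## 4. An application to Khobotov's algorithm.

The restriction on asymmetry disappears if the flows are averaged. In this section norms are Euclidean, $F$ is monotone and $L$-Lipschitz on $R_+^m$, and the solution set $S$ of $VIP(\Phi,F)$ is nonempty. The network need not be connected, so multicommodity problems are included by taking one copy per commodity.

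Projecting $c$ on $\Phi$ is the separable problem with $\varphi_a(\tau)=\tau^+$ and constant tolls $-c$. A *round for $c$* is any round of node steps for this problem. Its output is $(c+B^t\lambda)^+$.

**Lemma 3.** *Perform rounds for $c^0,c^1,\dots$, each starting from the prices left by the previous one. Let $e_k$ be the distance from the $k$th output to $\mathrm{Proj}_\Phi(c^k)$. There is a constant $C_0$ such that, for all $T$,*

$$\sum_{k\le T}e_k^2\le C_0+2m^4\sum_{k<T}\|c^{k+1}-c^k\|^2 .$$

**Proof.** By duality, the function $D$ of the projection problem is

$$D_c(\lambda)=\tfrac12\|(c+B^t\lambda)^+\|^2-\langle b,\lambda\rangle-\max_{y\in\Phi}\{\langle c,y\rangle-\tfrac12\|y\|^2\}.$$

The maximum is convex in $c$, with gradient $\mathrm{Proj}_\Phi(c)$. Put $t_k=\|c^{k+1}-c^k\|$. Passing from $c^k$ to $c^{k+1}$ then raises $D$ by at most $e_kt_k+t_k^2/2$. By Lemmas 1 and 2, round $k$ lowers $D$ by at least $e_k^2/m^2$. If $D_0$ is the initial value,

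$$\sum_{k\le T}e_k^2\le m^2D_0+m^2\sum_{k<T}(e_kt_k+t_k^2/2).$$

Now use $m^2e_kt_k\le(e_k^2+m^4t_k^2)/2$. □

**Averaged algorithm**

1. Choose $x^0\ge0$, price vectors $\lambda,\mu$, and parameters $\alpha>0$ and $0<\beta<1$. Set $k=0$.
2. Perform a round on $\lambda$ for $x^k-\alpha F(x^k)$, with output $\bar x^k$.
3. If $\alpha\|F(x^k)-F(\bar x^k)\|>\beta\|x^k-\bar x^k\|$, halve $\alpha$ and return to step 2.
4. Perform a round on $\mu$ for $x^k-\alpha F(\bar x^k)$, with output $y^k$.
5. Set $x^{k+1}=x^k+\gamma_k(y^k-x^k)$, increase $k$ and return to step 2. □

Step 3 is Khobotov's test [6]. The accuracy of the projections is never tested.

**Theorem 4.** *If $0<\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $x^k$ converges to a point of $S$, for every choice of the rounds.*

**Proof.** The test is passed once $\alpha\le\beta/L$. After discarding finitely many iterations, we may assume that $\alpha$ is constant. Put

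$$\xi^k=\mathrm{Proj}_\Phi(x^k-\alpha F(x^k)),\qquad\eta^k=\mathrm{Proj}_\Phi(x^k-\alpha F(\xi^k)).$$

Let $e_k,e_k'$ be the projection errors of steps 2 and 4, and let $\varepsilon_k=e_k+e_k'$. Fix $x^*\in S$ and put $r_k=\|x^k-x^*\|$. Below, $C$ denotes constants independent of $k$ and $T$.

Khobotov's inequality states that

$$\|\eta^k-x^*\|^2\le r_k^2-\|x^k-\xi^k\|^2+\alpha^2\|F(x^k)-F(\xi^k)\|^2 .$$

Its proof, given in the appendix of [7], uses $\xi^k,\eta^k\in\Phi$ and does not need $x^k\in\Phi$. The test and the Lipschitz condition give

$$\alpha\|F(x^k)-F(\xi^k)\|\le\beta\|x^k-\xi^k\|+C\varepsilon_k,\qquad\|y^k-\eta^k\|\le C\varepsilon_k .$$

With $\kappa=(1-\beta^2)/2$, convexity of the squared norm yields

$$r_{k+1}^2\le r_k^2-\kappa\gamma_k\|x^k-\xi^k\|^2+C\gamma_k\varepsilon_k(r_k+\varepsilon_k). \tag{6}$$

The same estimates give $\|x^{k+1}-x^k\|\le C\gamma_k(r_k+\varepsilon_k)$.

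Put $W_T=1+\sum_{k<T}\gamma_k^2(r_k+\varepsilon_k)^2$. Lemma 3, applied to step 2, gives $\sum_{k\le T}e_k^2\le CW_T$. Consecutive vectors projected in step 4 differ by at most $C(\|x^{k+1}-x^k\|+e_k+e_{k+1})$. A second application of the lemma therefore gives

$$\sum_{k\le T}\varepsilon_k^2\le CW_T .$$

By the Cauchy–Schwarz inequality, the last terms of (6), summed over $k<T$, total at most $CW_T$. Hence $(r_T+\varepsilon_T)^2\le CW_T$ and $W_{T+1}\le(1+C\gamma_T^2)W_T$. It follows that $W_T$ is bounded.

The errors in (6) are thus summable. So $r_k$ converges for every $x^*\in S$, and $\sum\gamma_k\|x^k-\xi^k\|^2<\infty$. Since $\sum\gamma_k=\infty$, some cluster point $x$ satisfies $x=\mathrm{Proj}_\Phi(x-\alpha F(x))$ and belongs to $S$. Taking it as $x^*$ completes the proof. □

## Conclusion.

For the cost class and the node steps of section 1, we have shown the following.

1. With one arbitrary round per evaluation, the worst-case tolerance for interaction has order exactly $1/m$.
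2. With no coordination between steps, its order lies between $1/(nm)$ and $1/m$. We have not closed this gap.

With averaging, arbitrary rounds suffice for all solvable monotone Lipschitz problems over $\Phi$. We claim no rate for that method.

The closest earlier results are [1] and [2], which concern separable costs. Two of our tools come from that work: node steps do not increase $\|\delta\|_1$, and price vectors can be compared monotonically. For asymmetric costs, Dafermos [5] proves convergence under weak interaction when the subproblems are solved exactly. Truncating the subproblems is the idea of the streamlined diagonalization described by Sheffi [8]. Theorems 1 and 3 measure what truncation costs when the inner method is node relaxation. The slow averaging of section 4 follows the principle of two time scales [3].

The more recent block methods known to us restrict the order. That of Wei, Cai and Diakonikolas [10] is cyclic. That of Combettes and Eckstein [4] activates each block within a bounded number of iterations, and ends each iteration with a global projection. Wang et al. [9] assume bounded update intervals and a dominance condition, and show that strong monotonicity alone does not suffice for asynchronous gradient steps. Our theorems place no bound on the number of node steps between two visits to a node.

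## APPENDIX

### PROOF OF THEOREM 2

We bound the oscillations of the flow by the decrease of $D$ at node steps. We then bound the increase of $D$ at evaluations by those oscillations.

Number the states so that step $k$ leads from state $k$ to state $k+1$. After discarding an initial segment, we may assume that step 0 is an evaluation. The *size* $\sigma_k$ of step $k$ is $|\delta_i^k|$ for a node step at $i$, and $\|w^{k+1}-w^k\|_1$ for an evaluation.

An interval $I=[s,t]$ contains states $s,\dots,t$ and steps $s,\dots,t-1$. We write:

- $\mathrm{diam}(I)$ for the $\ell_\infty$ diameter of its flows;
- $\omega(I)$ for the $\ell_1$ diameter of its tolls;
- $\Delta(I)$ for the sum, over the nodes treated in $I$, of the largest size of a step at that node.

**Lemma 4.** *If $Z$ is the set of nodes not treated in $I=[s,t]$, then*

$$\sum_{i\in Z}|\delta_i^t-\delta_i^s|\le2\Delta(I)+2n\,\omega(I).$$

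**Proof.** Assume that $Z$ is nonempty, and put $\omega=\omega(I)$. Let $\bar\delta(\lambda)$ be the divergence of $(\lambda,w^s)$. For $k\in I$, the vector $\bar\delta(\lambda^k)-\delta^k$ has $\ell_\infty$ norm at most $\omega$ and $\ell_1$ norm at most $2\omega$. Let $\lambda^+$ and $\lambda^-$ be the componentwise maximum and minimum of the prices over $I$.

A treated node $i$ has price $\lambda_i^+$ in some state $k$ immediately before or after one of its own steps. By monotonicity,

$$\bar\delta_i(\lambda^+)\le\bar\delta_i(\lambda^k)\le\sigma^{(i)}+\omega,$$

where $\sigma^{(i)}$ is its largest step size in $I$. In the same way, $\bar\delta_i(\lambda^-)\ge-\sigma^{(i)}-\omega$.

For $i\in Z$, every $\bar\delta_i(\lambda^k)$ lies in $[\bar\delta_i(\lambda^+),\bar\delta_i(\lambda^-)]$. Since divergences sum to zero, the total length of these intervals is

$$\sum_{i\notin Z}\big(\bar\delta_i(\lambda^+)-\bar\delta_i(\lambda^-)\big)\le2\Delta(I)+2(n-1)\omega .$$

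Restoring the tolls $w^t$ adds at most $2\omega$. □

Give each step a value $u_k$ and a weight $c_k$:

$$(u_k,c_k)=\begin{cases}(3\sigma_k,\ d_i)&\text{for a node step at } i,\\(6n^2\sigma_k,\ nm)&\text{for an evaluation.}\end{cases}$$

Put $M=7nm$. Since $2\le n\le2m$, the hypothesis of Theorem 2 gives $n^2\theta\le10^{-4}$.

**Lemma 5.** *Every interval $I$ contains a set $K$ of steps such that $\sum_Kc_k\le M$ and $\mathrm{diam}(I)\le\sum_Ku_k$.*

**Proof.** Shrink $I=[s,t]$ so that its endpoints realize the diameter. Cut it just before the first step, and just after the last step, at each treated node. This produces at most $2n+1$ pieces $J$.

Between the two cuts belonging to node $i$, the net change of $\delta_i$ has absolute value equal to the size of its first step. These sizes total at most $\sum_J\Delta(J)$. On the remaining pieces, $i$ is not treated and Lemma 4 applies. Hence

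$$\|\delta^t-\delta^s\|_1\le3\sum_J\Delta(J)+2n(2n+1)\omega(I).$$

Lemma 1 and the inequality $2n^2+n+2\le3n^2$ give

$$\mathrm{diam}(I)\le\tfrac32\sum_J\Delta(J)+3n^2\omega(I).$$

Let $\sigma$ be the size of the first evaluation in $I$, or zero if there is none. All later tolls are values of $E$ at flows of $I$, so $\omega(I)\le\sigma+\theta\,\mathrm{diam}(I)$. As $3n^2\theta\le1/2$,

$$\mathrm{diam}(I)\le3\sum_J\Delta(J)+6n^2\sigma .$$

Let $K$ consist of this evaluation and the steps that define the $\Delta(J)$. Its weight is at most $nm+2m(2n+1)\le M$. □

*Counting oscillations.* Fix $T\ge1$. Let $\nu(r)$ be the largest number of intervals in $[0,T]$ that pairwise share no step and each have diameter at least $r$. With $r$ ranging over all integer powers of 2, define the finite quantity

$$V=\sum_r r^2\nu(r).$$

Apply Lemma 5 to an interval of diameter at least $r$. The steps of $K$ with $u_k<rc_k/(2M)$ contribute at most $r/2$, so the other steps contribute at least $r/2$. Therefore

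$$r\,\nu(r)\le2\sum_{k<T:\ r\le2Mu_k/c_k}u_k .$$

Multiplying by $r$ and summing the geometric series gives $V\le8M\sum_{k<T}u_k^2/c_k$.

Let $y_0,\dots,y_p$ be the flows just before the evaluations in $[0,T]$. Grouping distances into the ranges $[r,2r)$ gives

$$\sum_{l=1}^p\|y_l-y_{l-1}\|_\infty^2\le4V,\qquad\|y_p-y_0\|_\infty^2\le4V. \tag{7}$$

The squared sizes of the evaluations thus total at most $\sigma_0^2+4\theta^2V$. Let $\Gamma$ be the total decrease of $D$ at the node steps in $[0,T]$. By (2),

$$V\le1008\,nm\,\Gamma+2016\,n^4(\sigma_0^2+4\theta^2V). \tag{8}$$

*The effect of the evaluations.* We claim that

$$A=\sum_{l=1}^p\langle y_{l-1}-y_0,E(y_l)-E(y_{l-1})\rangle\quad\text{satisfies}\quad|A|\le11\,\theta V. \tag{9}$$

We coarsen the sum in the manner of Young [11], assuming that the $y_l$ are not all equal. To *thin* a sequence at radius $r$, keep its first term, then each term at distance at least $r$ from the last one kept, and also its final term. This changes the corresponding sum $A$ by at most $\theta r$ times the $\ell_\infty$ length of the sequence before thinning.

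Thin successively at increasing powers of 2. Begin with a radius so small that only repeated terms disappear. End with the least power $r_1$ exceeding the diameter of $\{y_l\}$. The last sequence is $(y_0,y_p)$, whose sum is zero.

After thinning at $r/2$, every link except possibly the last has length at least $r/2$. The total length is then at most $r/2+\sum_{r'\ge r/2}2r'\nu(r')$. Consequently

$$|A|\le\theta\sum_{r\le r_1}r\Big(\frac r2+\sum_{r'\ge r/2}2r'\nu(r')\Big)\le\theta\big(\tfrac23r_1^2+8V\big).$$

Since $\nu(r_1/2)\ge1$, we have $r_1^2\le4V$. This proves (9).

*End of the proof.* Sum (3) over the evaluations $l=1,\dots,p$, writing

$$y_l-x^*=(y_l-y_{l-1})+(y_{l-1}-y_0)+(y_0-x^*).$$

By (7) and (9), these three terms contribute at most $4\theta V$, $11\theta V$ and $2\theta\|y_0-x^*\|_\infty\sqrt V$. The quadratic terms contribute at most $2\theta^2V$. Let $D_1$ be the value of $D$ in state 1. Since $D\ge0$,

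$$\Gamma\le D_1+16\,\theta V+2\theta\|y_0-x^*\|_\infty\sqrt V .$$

Substitute this into (8). The coefficient of $V$ on the right is

$$16128\,nm\,\theta+8064\,n^4\theta^2<0.81 .$$

Hence $V$ is bounded independently of $T$. So is every $\nu(r)$, which means that the flows form a Cauchy sequence.

Let $x^\infty$ be their limit. Every node is balanced infinitely often, so $\delta^k\to0$. There are infinitely many evaluations, so $w^k\to E(x^\infty)$. Comparing with the equilibrium in Lemma 1 gives

$$\|x^\infty-x^*\|_\infty\le2\theta\,\|x^\infty-x^*\|_\infty ,$$

and therefore $x^\infty=x^*$. □
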